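# Computing the Global Mode of the $\ell_1$-Penalized Volatility Likelihood over a Bounded Persistence Range

Claude

*Autonomous unpublished manuscript*

**Abstract**

The volatility smoother of Neto, Sardy and Tseng minimizes an $\ell_1$-penalized negative log-likelihood over $T$ log-volatilities, a level and a persistence parameter $\phi$. This problem is nonconvex, and their bound of $O(T^{3/2})$ interior-point iterations covers only the convex subproblem with $\phi$ fixed. We solve the joint problem to within $\varepsilon$ of its global minimum, with $\phi$ ranging over a prescribed bounded interval of $[0,\infty)$. Let $L$ bound $\log T$, $\log(1/\varepsilon)$, the penalty, this interval and the absolute logarithms of the squared returns. For arbitrary nonzero returns we need $(TL)^{O(1)}$ real arithmetic operations, and $T^2L^{O(1)}$ if the interval stays at a fixed distance from one. Suppose in addition that the penalty is at least one and the noise is Gaussian, and that the volatility path has bounded empirical fourth and absolute logarithmic moments and logarithm $O(L)$. Then $TL^{O(1)}$ operations suffice with probability $1-O(1/T)$, even if the interval contains the unit root.

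*Keywords*: $\ell_1$ penalty, stochastic volatility, global optimization, dynamic programming, complexity.

*JEL classification*: C22, C61, C63.

# 1 Introduction

Consider returns $y_t=\sigma_t\epsilon_t$, $t=1,\dots,T$, where the $\epsilon_t$ are independent standard Gaussian variables and the volatility $\sigma_t$ is unknown. Neto, Sardy and Tseng (2009) place on $\log\sigma_t$ an autoregressive prior with Laplace innovations and estimate the volatility by the posterior mode. In terms of the log-variances $h_t$, their estimate minimizes

$$F(\phi,c,h)=\sum_{t=1}^T g(h_t-a_t)+\lambda\sum_{t=1}^{T-1}|h_{t+1}-\phi h_t-c|,\tag{1}$$

where $a_t=\log y_t^2$ and $g(x)=e^{-x}-1+x$. The persistence $\phi$ and the intercept $c$ are estimated together with $h$. The recommended penalty $\lambda$ is of order $\log T$.

Their main complexity result concerns fixed $\phi$. A wide-neighborhood interior-point method then needs $O(T^{3/2}\log(1/\varepsilon))$ iterations. At linear cost per iteration, this amounts to $O(T^{5/2}\log(1/\varepsilon))$ operations. The products $\phi h_t$ make the full problem nonconvex. They treat it by alternating minimization, and point out that this need not reach the global minimum.

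Convex problems of this kind are now well understood. Ai and Zhang (2005) obtained a square-root iteration bound in a wide neighborhood for monotone linear complementarity. Jiang, Kyng and Zöcklein (2026) solve linear programs with logarithmically many nonlinear long steps. Dynamic programming gives linear-time algorithms for total variation smoothing with quadratic loss (Johnson 2013, Kolmogorov, Pock and Rolínek 2016). Most relevant here, Dong, Lee and Ye (2021, Theorem 1.3) solve separable convex programs of bounded treewidth in nearly linear expected time, and the subproblem with fixed $\phi$ has this structure.

None of these results allows $\phi$ to vary. Joint estimation of states and dynamics is commonly done by local block coordinate methods (Menda et al. 2020). A grid in $\phi$ based on a Lipschitz bound, with a nearly linear solver at each point, costs about $T^2/\varepsilon$ operations. The approximation schemes of Har-Peled (2007) and Vigneron (2014) for sums of algebraic functions also depend polynomially on $1/\varepsilon$. We know of no earlier algorithm for (1) that is polynomial in $T$ and $\log(1/\varepsilon)$.

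We give such an algorithm for $\phi$ in a bounded interval of $[0,\infty)$. With Gaussian noise, $\lambda\ge1$ and moment bounds on the volatility path, its total cost is nearly linear in $T$ with high probability. The path need not follow the prior, and the interval may contain the unit root. The last point matters because the estimates reported by Neto et al. (2009) are $1.0003$ and $1.0001$.

The method eliminates $h$ and approximates the resulting function of $(\phi,c)$ by a sum of local piecewise polynomials. It then subdivides the plane only along the curve of optimal intercepts. We bound the slope of this curve, and use a translation symmetry of (1) to show that the noise keeps most boundaries between pieces away from any given part of it.

Several ingredients are borrowed. The recursion for $h$ is that of Johnson (2013) and Kolmogorov et al. (2016), with an autoregressive factor inserted. Approximation by few analytic pieces is in the spirit of Yomdin (2008). Merging the terms that are already resolved on a region is the prune-and-search idea of Megiddo (1984). Using noise to limit the number of pieces comes from smoothed analysis (Spielman and Teng 2004), which Li and Singer (2018) applied to the lasso path. Bhathena, Fattahi, Gómez and Küçükyavuz (2026) exploit locality in parametric dynamic programming for quadratic problems with indicators.

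Section 2.1 states the theorem and Section 2.2 reduces the problem to two variables. Section 2.3 gives the algorithms and their cost. Section 3 concludes. The lemmas are proved in the appendix.

# 2 Computing the posterior mode

## 2.1 The joint problem

Up to an additive constant, (1) is twice the objective of Neto et al. (2009) with exponential link, and their level $\mu$ satisfies $c=2\mu(1-\phi)$. We let $\phi$ range over a compact interval $J\subset[0,\infty)$ of positive length. The two parametrizations then have the same infimum, since a point with $\phi=1$ can be moved slightly inside $J$.

We count exact arithmetic operations and comparisons on real numbers, with the $a_t$ as input. In particular the returns are nonzero. Let $T\ge2$, $\lambda>0$ and $0<\varepsilon<1$, and let $L$ be an integer with

$$L\ge\max\{8\log T,\ \log(1/\varepsilon),\ \lambda,\ \max J\}.$$

**Theorem.** *There is a deterministic algorithm that, whenever $\max_t|a_t|\le L$, returns $(\hat\phi,\hat c,\hat h)$ with $\hat\phi\in J$ and*

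$$F(\hat\phi,\hat c,\hat h)\le\min_{\phi\in J,\ c\in\mathbb R,\ h\in\mathbb R^T}F(\phi,c,h)+\varepsilon .$$

*Its cost obeys the following bounds, in which all exponents are absolute constants.*

*(a) It always takes at most $(TL)^{O(1)}$ operations.*

*(b) If $|\phi-1|\ge\delta$ on $J$, where $0<\delta\le1$, it takes at most $T^2(L/\delta)^{O(1)}$ operations.*

*(c) Let $\lambda\ge1$, $J$ and $L$ be nonrandom. Let $y_t=\sigma_t\epsilon_t$ with independent standard Gaussian $\epsilon_t$ and any nonrandom positive sequence $(\sigma_t)$ such that*

$$\frac1T\sum_{t=1}^T\big(\sigma_t^4+|\log\sigma_t|\big)\le K,\qquad \max_t|\log\sigma_t|\le L/4.\tag{2}$$

*Then, with probability at least $1-C_K/T$, we have $\max_t|a_t|\le L$ and the algorithm takes at most $TL^{O(1)}$ operations. The constant $C_K$ depends only on $K$.*

By conditioning, (c) extends to a random volatility path independent of the noise, on the event (2). For fixed $J$, $\lambda$ of order $\log T$ and $\max_t|\log\sigma_t|=O(\log T)$, the bound in (c) is $T\log^{O(1)}(T/\varepsilon)$.

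## 2.2 Reduction to two variables

For $\phi\ge1$ and $\psi=1/\phi$,

$$\lambda|h_{t+1}-\phi h_t-c|=(\lambda/\psi)\,|h_t-\psi h_{t+1}+\psi c|.$$

We therefore split $J$ at one and reverse time on the upper part, which preserves the assumptions of (c). From now on $J\subset[0,1]$. The weight $\lambda$ is either the original constant $\lambda_0$, or the function $\lambda_0/\phi$ with $J\subset[1/L,1]$. In both cases $\lambda_0\le\lambda\le L^2$ and $|d\lambda/d\phi|\le L^3$.

We may assume that $L$ exceeds any given absolute constant. Put

$$B=400L^5,\qquad \eta=2^{-L^6},\qquad \tau=2^{-L^2},\qquad \Omega=J\times[-32L,32L].$$

For a window of times $[t,u]$, keep the terms of (1) that involve only $h_t,\dots,h_u$. Let $W_{t,u}(\phi,c)$ be the minimum of their sum. The minimizer is unique by strict convexity. Write $W=W_{1,T}$, which is convex in $c$.

**Lemma 1.** *For $\phi\in J$, every minimizer of $W(\phi,\cdot)$ has $|c|\le32L$. For $(\phi,c)\in\Omega$, the minimizer on any window satisfies $|h_s|\le B$ and $|h_s-a_s|\le B$. The function $W$ is $TL^{O(1)}$-Lipschitz on $\Omega$.*

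It thus suffices to minimize $W$ on $\Omega$ and then recover $h$.

## 2.3 Global optimization

### 2.3.1 Decomposition into windows

Let $U_{t,u}(x)$ be the minimum on $[t,u]$ subject to $h_t=x$, and let clip denote projection onto $[-\lambda,\lambda]$. Infimal convolution with $\lambda|\cdot|$ clips the derivative of a coercive differentiable convex function. Hence

$$U'_{t,u}(x)=g'(x-a_t)+\phi\operatorname{clip}U'_{t+1,u}(\phi x+c),\qquad U'_{u+1,u}=0.\tag{3}$$

For a continuous strictly increasing $G$, let $R(G)$ be its zero in $[-B,B]$. Set $R(G)=-B$ if $G$ is positive on this interval, and $R(G)=B$ if it is negative. By Lemma 1, the minimizer on $[t,u]$ is given by

$$h_t=R(U'_{t,u}),\qquad h_{s+1}=\operatorname{median}\{R(U'_{s+1,u}+\lambda),\ \phi h_s+c,\ R(U'_{s+1,u}-\lambda)\}.\tag{4}$$

For $m\le T$, we say that the *memory is at most $m$* if

$$|U'_{t,u}(x)-U'_{t,T}(x)|\le\eta\quad\text{whenever }(\phi,c)\in\Omega,\ |x|\le B,\ t+m-1\le u\le T.\tag{5}$$

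This always holds for $m=T$. By (3), the left side of (5) is also at most $\lambda\phi^m$.

**Lemma 2.** *If the memory is at most $m$, then on $\Omega$ the function $W$ is within $2BT\eta$ of*

$$\sum_{t=1}^{T-m}\big(W_{t,t+m}-W_{t+1,t+m}\big)+W_{T-m+1,T}.\tag{6}$$

*Given $(\phi,c)\in\Omega$, one can find $h$ with $F(\phi,c,h)\le W(\phi,c)+\varepsilon/2$ in $T(mL)^{O(1)}$ operations.*

### 2.3.2 Piecewise polynomial approximation

Put $k_j=\sum_{i=0}^{j-1}\phi^i$, so that $k_{j+1}=\phi k_j+1$. Take a window with data $a\in\mathbb R^n$, and let $k=(k_1,\dots,k_n)$. Subtracting $ck$ from $h$ shows that the window value depends on $(a,c)$ only through $a-ck$. Our approximation preserves this symmetry.

**Lemma 3.** *For each $n\le T$ there is a family of $(nL)^{O(1)}$ polynomials $P(\phi,b)$, $b\in\mathbb R^n$, of degree $(nL)^{O(1)}$ and independent of the data, with the following property. For a window of length $n$ with data $a$, call the bivariate polynomials $P(\phi,a-ck)$ its tests. The window value is within $\eta$, on $\Omega$, of a function that is a polynomial of degree $(nL)^{O(1)}$ on each set where the tests have fixed signs. The tests, and the polynomial for a given sign vector, can be computed in $(nL)^{O(1)}$ operations.*

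Substituting these approximations in (6) gives a sum $\widetilde W$ of at most $2T$ *terms*, with

$$|\widetilde W-W|\le4BT\eta\quad\text{on }\Omega.\tag{7}$$

We use the following standard fact (Collins 1975; Basu, Pollack and Roy 2006, Chapters 10–13).

**Fact.** *Given $N$ real bivariate polynomials of degree at most $N$, one can list the sign vectors they realize, and construct a cylindrical decomposition of the plane into cells of constant sign, in $N^{O(1)}$ operations. Real roots of univariate polynomials of degree at most $N$ can be compared at the same cost.*

The Fact lets us decide whether a piecewise polynomial takes a value below a given level in a given box. We bisect first on the level and then on the box. This gives a point within distance $\eta$ of a point where the infimum is attained up to $\eta$. We call this *direct minimization*. By (7) and Lemma 1, when applied to $\widetilde W$ it minimizes $W$ on the box up to $TL^{O(1)}\eta\le\varepsilon/2$.

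With $m=T$, the sum (6) has a single term. Direct minimization and Lemma 2 prove part (a).

Under the assumption of (b), we have $\phi\le1-\delta/2$ after time reversal. The memory is then at most $m=\min\{T,\lceil2L^7/\delta\rceil\}$. Appendix C minimizes $\widetilde W$ in $T^2(mL)^{O(1)}$ operations, which proves part (b).

### 2.3.3 Subdivision algorithm

For part (c), assume $\lambda_0\ge1$ and set

$$\ell=10^4L^4,\qquad m=\ell L^7+1,\qquad r=\lfloor\sqrt{\log L}\rfloor.$$

If $T\le m$, part (a) already gives the result, so let $T>m$. The algorithm starts by checking two conditions on the data, in $TL^{O(1)}$ operations.

For $(\phi,c,x)\in\Omega\times[-B,B]$, define $x_0=x$ and $x_{j+1}=\phi x_j+c$. For $t\le T-m+1$ and $1\le i\le L^7$, put

$$Y_i=\log\Big(\frac1\ell\sum_{j=(i-1)\ell+1}^{i\ell}e^{a_{t+j}-x_j}\Big).$$

For $j<m$, the $x_j$ are $L^{O(1)}$-Lipschitz in $(\phi,c,x)$. We can therefore fix a grid of $L^{O(1)}$ triples whose trajectories approximate every such trajectory within $0.25/\sqrt\ell$. On this grid, compute values $\hat Y_i$ within $0.05/\sqrt\ell$ of $Y_i$.

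**(C1)** For every $t\le T-m+1$ and every grid triple, $\max_i|\hat Y_i|>0.45/\sqrt\ell$.

Edge $t$ joins times $t$ and $t+1$. Call it *falling* if $a_t\ge0>a_{t+1}$, and *rising* if $a_t\le0<a_{t+1}$. Call it *mixed* if there is a falling edge in $[t-r,t)$ and a rising edge in $(t,t+r]$.

**(C2)** At most $T/4$ edges are not mixed, and $\sum_tg(-a_t)\le rT$.

**Lemma 4.** *Condition (C1) implies that the memory is at most $m$. Under the assumptions of (c), conditions (C1), (C2) and $\max_t|a_t|\le L$ all hold with probability $1-O_K(1/T)$.*

If a check fails, we use the method of part (a). Otherwise the optimal intercept is well behaved. Let $\phi_0$ be the solution of $\lambda(1-\phi)=1$. It equals $1-1/\lambda_0$ for the constant weight, and $\lambda_0/(1+\lambda_0)$ for the weight $\lambda_0/\phi$.

**Lemma 5.** *Under (C1) and (C2), $W(\phi,\cdot)$ is continuously differentiable and has a unique minimizer $c^*(\phi)$. On $\Omega$,*

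$$|\partial_cW(\phi,c)|\ge\min\{1,\ e^{-B}|c-c^*(\phi)|/2\}.\tag{8}$$

*The function $c^*$ is continuous. Outside a finite set it is continuously differentiable, with*

$$|dc^*/d\phi|\le\Lambda/|\phi-\phi_0|,\tag{9}$$

*where $\Lambda\ge1$ is a fixed power of $L$.*

Cut $J$ at $\phi_0$ and at $\phi_0\pm2^{-i}$, $0\le i\le L^2$. This gives $O(L^2)$ *base intervals*. A base interval $I_0$ either has length at most $\tau$, or has length at most its distance from $\phi_0$. In the second case $c^*$ is $(\Lambda/|I_0|)$-Lipschitz on it.

Each base interval $I_0$ is the root of a bisection tree. A node $I$, with left endpoint $\phi_I$, receives:

- an interval $C'$ that contains $c^*(I)$;
- a list of terms and one polynomial, whose sum equals $\widetilde W$ on $I\times C'$.

A root receives $[-32L,32L]$, all the terms and the zero polynomial. Put $n_0=22(2m+3)L^3$. A node proceeds as follows.

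1. Find $\hat c\in C'$ within $\tau$ of $c^*(\phi_I)$. If $|I|\le\tau$, record the candidate $(\phi_I,\hat c)$ and stop.
2. Set $\rho=\Lambda|I|/|I_0|$ and $C=C'\cap[\hat c-2\rho,\hat c+2\rho]$.
3. Remove from the list each term none of whose tests vanishes anywhere on $I\times C$, ignoring tests that are the zero polynomial. Such a term is a single polynomial on the box. Add it to the stored polynomial. Let $N_I$ be the number of terms left.
4. If $N_I\le n_0$, apply direct minimization on $I\times C$, record the candidate and stop. Otherwise split $I$ in half, and pass $C$, the list and the polynomial to both halves.

Finally, choose the candidate with the least value of $\widetilde W$ and recover $h$ by Lemma 2.

Step 1 is a bisection. Let $s=\tau/8$ and let $c$ be the midpoint of the current interval. Since $s^2e^{-B}/2>8BT\eta$, inequalities (7) and (8) give two implications. If $\widetilde W(\phi_I,c+s)>\widetilde W(\phi_I,c)$, then $c^*(\phi_I)<c+2s$. Otherwise $c^*(\phi_I)>c-s$. Each comparison thus shrinks the interval to at most $3/4$ of its length, until that length is at most $\tau$.

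In step 2 we have $\rho\ge\tau$, and $c^*$ varies by at most $\rho$ on $I$. Hence $C$ contains $c^*(I)$. The leaves cover $J$, so one of them contains a globally optimal $\phi$. By Lemma 1 and (7), its candidate, and therefore also the chosen one, is within $TL^{O(1)}\tau\le\varepsilon/2$ of $\min W$. The output is thus correct for all data that pass the checks.

### 2.3.4 Operation count

Building the terms costs $TL^{O(1)}$ operations. A node that receives $N$ terms costs $(1+N)L^{O(1)}$. The total is therefore at most

$$L^{O(1)}\Big(T+\sum_{I\text{ split}}N_I\Big).$$

**Lemma 6.** *Under the assumptions of (c), there is an event of probability at least $1-1/T$ on which the following holds. If $\max_t|a_t|\le L$ and both checks pass, then $\sum_{I\text{ split}}N_I\le TL^{O(1)}$.*

Lemmas 4 and 6, applied to the original and to the reversed series, prove part (c). ∎

# 3 Conclusion

Over a bounded range of nonnegative persistence values, the joint posterior mode can be computed to objective accuracy $\varepsilon$ at a cost polynomial in $T$ and $L$. Under the assumptions of part (c), the cost is nearly linear in $T$ with high probability. Up to powers of $L$, estimating the persistence globally then costs no more than reading the data.

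The powers of $L$ and the constant $C_K$ are large, and we make no claim about practical speed or bit complexity. The results concern the volatility problem (1), and not general entropic programs. We leave open whether a nearly linear bound holds for all data.

# APPENDIX

## A Bounds and decomposition

*Proof of Lemma 1.* We have $g(x)\ge|x|-1$ for all $x$, and $g(x)\le x$ for $x\ge0$. For fixed $\phi$, $F$ is coercive in $(c,h)$. The point $h_t\equiv L$, $c=(1-\phi)L$ has value at most $2LT$. A minimizer therefore has $\sum_t|h_t|\le4LT$. Its intercept is a median of the numbers $h_{t+1}-\phi h_t$, so $|c|\le16LT/(T-1)\le32L$.

Now fix $(\phi,c)\in\Omega$, a window, its minimizer $h$ and a time $t$ in it. Write $x=h-a$ and $d_s(h)=h_{s+1}-\phi h_s-c$. The weights $\theta_s=(2\lambda/(1+2\lambda))^{|s-t|}$ satisfy

$$\sum_s\theta_s\le1+4\lambda,\qquad|\theta_{s+1}-\theta_s|\le\theta_{s+1}/(2\lambda).$$

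For $h'_s=h_s-\theta_sx_s$, convexity gives $g(h'_s-a_s)\le(1-\theta_s)g(x_s)$. Also

$$d_s(h')=(1-\theta_s)d_s(h)+\theta_sd_s(a)-(\theta_{s+1}-\theta_s)x_{s+1},\qquad|d_s(a)|\le34L.$$

Optimality of $h$ yields

$$\sum_s\theta_sg(x_s)\le34\lambda L\sum_s\theta_s+\tfrac12\sum_s\theta_s|x_s|.$$

Hence $|x_t|\le2(1+4\lambda)(1+34\lambda L)\le350L^5$. This argument applies to any weight in $(0,L^2]$.

Finally, $W$ is the minimum over $h\in[-B,B]^T$ of functions that are $TL^{O(1)}$-Lipschitz on $\Omega$. ∎

*Proof of Lemma 2.* For $u>t$,

$$W_{t+1,u}=\min_{|x|\le B}U_{t+1,u}(x),\qquad W_{t,u}=\min_{|x|\le B}\{A_t(x)+U_{t+1,u}(x)\},$$

where $A_t(x)=\min_v\{g(v-a_t)+\lambda|x-\phi v-c|\}$ does not depend on $u$. Thus $W_{t,T}-W_{t,t+m}$ and $W_{t+1,T}-W_{t+1,t+m}$ both lie in the range of $U_{t+1,T}-U_{t+1,t+m}$ on $[-B,B]$. By (5), this range has length at most $2B\eta$. Summing over $t\le T-m$ proves the first claim.

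For $|x|\le B$, at most $m$ steps of (3) evaluate $U'_{t,T}(x)$ within $2\eta$, with exponentials computed by Taylor's formula. This function increases at rate at least $e^{-2B}$ on $[-B,B]$. Bisection therefore finds each root in (4) within $O(\eta e^{2B})$. Medians and multiplication by $\phi\le1$ do not increase the maximal error. The error in $F$ is thus at most $T\eta e^{O(B)}\le\varepsilon/2$. ∎

## B Approximating a window value

We prove Lemma 3. If the weight is $\lambda_0/\phi$, first replace it by the smaller polynomial $\lambda_0\sum_{j<L^8}(1-\phi)^j$. The two weights differ by at most $L^2e^{-L^7}$. By the bound on minimizers in Appendix A, the window value changes by at most $\eta/2$.

Index the window by $1,\dots,n$ and subtract $ck$ from $h$. The intercept is now zero and the data are $b=a-ck$. Both the data and the minimizer are bounded by $M=B+32Ln$. We use (4) with $M$ in place of $B$.

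*Reduction to scalar equations.* Write the clips in (3) as maxima and minima, and unroll the recursion. For $s'\in\{-1,0,1\}$, the function $U'_{t,n}+s'\lambda$ becomes an expression with $O(n)$ maxima and minima of the strictly increasing functions

$$G(x)=\sum_{j=0}^{i}\phi^jg'(\phi^jx-b_{t+j})+s\lambda\phi^{i+1}+s'\lambda,\qquad s\in\{-1,0,1\},\quad 0\le i\le n-t.$$

There are $O(n^2)$ such functions in all. The map $R$ exchanges maxima and minima. Hence $h$ is obtained from the numbers $R(G)$ by maxima, minima and multiplications by $\phi$. None of these operations increases the maximal error.

*Approximating one root.* For real $|x|\le M$ and complex $\zeta$,

$$e^{-2M}\le G'(x)\le ne^{2M},\qquad|G'(x+\zeta)-G'(x)|\le(e^{|\zeta|}-1)G'(x).\tag{10}$$

Let $\eta'=\eta e^{-10M}$. Replace the exponentials by Taylor polynomials of degree $(nL)^{O(1)}$. This gives a polynomial $\tilde G$ in $(\phi,b,x)$ such that $\tilde G$ and $\tilde G'$ are within $\eta'$ of $G$ and $G'$ for complex $|x|\le M+1$.

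Consider the pairs $(x_0,\kappa)$, where $x_0$ is a multiple of $1/200$ in $[-M,M]$ and $\kappa$ is a power of $1.05$ in $[e^{-2M}/2,\,2ne^{2M}]$. A pair *passes* if

$$|\tilde G(x_0)|\le\kappa/100,\qquad|\tilde G'(x_0)-\kappa|\le\kappa/10.\tag{11}$$

If $G$ has a zero in $[-M,M]$, then by (10) the nearest $x_0$ passes with the $\kappa$ for which $\kappa\le G'(x_0)<1.05\kappa$. So if no pair passes, $G$ has no zero there and $|G(0)|\ge Me^{-2M}>\eta'$. The sign of $\tilde G(0)$ then determines $R(G)\in\{-M,M\}$.

Otherwise take the first pair that passes, and put $p(\zeta)=\zeta-\tilde G(x_0+\zeta)/\kappa$. On the disc $|\zeta|\le1/10$, (10) and (11) give $|p'|\le1/4$, and hence $|p|\le1/20$. So $p$ has a unique fixed point $\zeta^*$ in the disc, and it is real. Lagrange's inversion formula gives

$$\zeta^*=\sum_{i\ge1}\frac1i\,[\zeta^{i-1}]\,p(\zeta)^i,$$

where the bracket extracts a coefficient. By Cauchy's estimate, the $i$th summand has modulus at most $2^{-i}$.

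We have $|G(x_0+\zeta^*)|\le\eta'$, and $G'\ge e^{-2M-1}$ on $[-M-1,M+1]$. Keep $\lceil\log_2(1/\eta')\rceil$ summands and add $x_0$. The result is a polynomial $\xi(\phi,b)$ of degree $(nL)^{O(1)}$. Wherever the pair passes, the projection of $\xi$ onto $[-M,M]$ is within $\eta'e^{3M}$ of $R(G)$.

*Assembling the pieces.* Let $\Xi$ consist of the constants $\pm M$ and the polynomials $\xi$ for all $G$ and all pairs. The family in Lemma 3 consists of:

- the polynomials that define the inequalities (11);
- the polynomials $\tilde G(0)$;
- the differences $\phi^i\xi-\phi^j\xi'$, for $\xi,\xi'\in\Xi$ and $0\le i,j\le n$.

Their signs determine each approximate $h_t$ as one polynomial $\phi^j\xi$. They also determine the sign of each approximate innovation. Substitute these polynomials in the objective, and replace $g$ by a Taylor polynomial with error at most $\eta'$. The objective is $e^{4M}$-Lipschitz in the maximum norm on $[-M,M]^n$, so the error is at most $\eta'(e^{7M}+n)\le\eta/2$.

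The family does not depend on the data. We never expand it in the variables $b$. We substitute $b=a-ck$ first, and then compute with polynomials of degree $(nL)^{O(1)}$ in $(\phi,c,\zeta)$ only. ∎

## C Minimizing the sum in quadratic time

Apply the Fact to each term of $\widetilde W$ separately. Its decomposition of $\Omega$ consists of vertical lines and of *arcs*, which are graphs of continuous algebraic functions over open $\phi$-intervals. We include the arcs on the top and bottom sides of $\Omega$. Attach to each arc the polynomial of the term just above it minus the one just below it, taking zero outside $\Omega$.

There are $N=T(mL)^{O(1)}$ arcs in all. Off the arcs and the vertical lines, $\widetilde W$ at a point is the sum of the polynomials attached to the arcs below that point.

Order the arcs over each $\phi$ by height, breaking ties by a fixed numbering. Two arcs start, end or change order at $(mL)^{O(1)}$ abscissae, which the Fact finds. For each arc, sort the abscissae that involve it and scan them. During the scan, update its rank and the sum $S$ of the polynomials attached to it and to the arcs preceding it. This divides the arc into $N(mL)^{O(1)}$ pieces on which the rank and $S$ are constant, at cost $N(mL)^{O(1)}$.

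Pieces of the same rank have disjoint $\phi$-intervals. Sort them, and merge the lists of consecutive ranks. We obtain $N^2(mL)^{O(1)}$ open regions, each bounded by two arcs and two vertical lines, on each of which $\widetilde W$ is a known polynomial. Their union is dense in $\Omega$.

Each region has a description of size $(mL)^{O(1)}$, so direct minimization on it costs $(mL)^{O(1)}$. Choose the region with the least computed value. By (7) and Lemma 1, the point found, projected onto $\Omega$, minimizes $W$ up to $TL^{O(1)}\eta$. ∎

## D Checking conditions (C1) and (C2)

We prove Lemma 4.

*Memory.* If $\phi\le1-1/\ell$, then $\lambda\phi^m\le\eta$ and (5) holds. Suppose that $\phi\ge1-1/\ell$. Each $Y_i$ is $1$-Lipschitz in the trajectory, for the maximum norm. So (C1) gives, for every triple and every $t\le T-m+1$, a block $S\subset[1,m-1]$ of $\ell$ consecutive indices whose $Y_i$ exceeds $0.15/\sqrt\ell$ in modulus. Since $3\lambda/\ell\le0.03/\sqrt\ell$,

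$$\Big|\sum_{j\in S}\big(e^{a_{t+j}-x_j}-1\big)\Big|>3\lambda.\tag{12}$$

On the other hand, for any numbers $p_j\in[-\lambda,\lambda]$, telescoping gives

$$\Big|\sum_{j\in S}(\phi p_{j+1}-p_j)\Big|\le2\lambda+(1-\phi)\ell\lambda\le3\lambda.\tag{13}$$

By (3), the numbers $p_j=\operatorname{clip}U'_{t+j,u}(x_j)$ satisfy

$$p_j=\operatorname{clip}(1-e^{a_{t+j}-x_j}+\phi p_{j+1}),\qquad j<m.$$

The composition of these maps over $S$ is continuous and piecewise linear on $[-\lambda,\lambda]$. If it were not constant, there would be an input for which no clip is active. Then (12) and (13) would contradict each other. So the composition is constant, and $U'_{t,u}(x)$ is the same for all $u\ge t+m-1$.

*Probability of (C1).* Fix $t$ and a grid triple. Write the Gaussian vector of one block in polar coordinates. Then $Y_i$ is the sum of a $\log\chi^2_\ell$ variable and an independent variable. With $\alpha=\ell/2$, its density is at most

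$$\alpha^\alpha e^{-\alpha}/\Gamma(\alpha)\le\sqrt{\ell/(4\pi)}.$$

Hence $\mathbb P(|Y_i|\le0.5/\sqrt\ell)<1/2$. The blocks are independent, so (C1) fails with probability at most $TL^{O(1)}2^{-L^7}\le1/T$.

*Probability of (C2).* By (2), the sum $\sum_tg(-a_t)=\sum_t(y_t^2-1-\log y_t^2)$ has mean and variance $O_K(T)$. Since $r\to\infty$ with $T$, Chebyshev's inequality bounds the probability that it exceeds $rT$ by $O_K(1/T)$.

Call a time *bad* if $|\log\sigma_t|>400K$. There are at most $T/400$ bad times. An edge with no bad end is falling with probability at least some $p_K>0$, and likewise rising. Fix a multiple $r_0$ of four with $2(1-p_K)^{r_0/4}\le1/25$.

Set aside the $O(r_0)$ edges near the ends of the series. Set aside also the edges $t$ for which $[t-r_0,t+r_0+1]$ contains more than $r_0/4$ bad times; there are at most $T/25$ of these. Every other edge has, within distance $r_0$ on each side, at least $r_0/4$ disjoint edges with no bad end. It therefore fails to be mixed at radius $r_0$ with probability at most $1/25$.

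For large $T$, the number of edges not mixed at radius $r_0$ thus has mean at most $T/8$. Its variance is $O(r_0T)$, because indicators more than $2r_0+1$ apart are independent. It exceeds $T/4$ with probability $O_K(1/T)$. This suffices, since $r\ge r_0$ for large $T$.

*Size of the data.* We have $\mathbb P(|\log\epsilon_t^2|>L/2)=O(e^{-L/4})=O(T^{-2})$. With (2), this gives $\max_t|a_t|\le L$ with probability $1-O(1/T)$. ∎

## E The curve of optimal intercepts

We prove Lemma 5. Let $h$ be the minimizer at $(\phi,c)\in\Omega$. Put $z_t=e^{a_t-h_t}$ and $d_t=h_{t+1}-\phi h_t-c$. The optimality conditions are

$$z_t=1+w_{t-1}-\phi w_t,\qquad|w_t|\le\lambda,\qquad w_td_t=\lambda|d_t|,\tag{14}$$

with $w_0=w_T=0$. In particular $e^{-B}\le z_t\le3\lambda$.

The minimizer $h$ is continuous in $(\phi,c)$. So is $w$, which (14) determines backwards from $h$. Since $-\sum_tw_t$ is a continuous subgradient of $W(\phi,\cdot)$, we have $\partial_cW=-\sum_tw_t$.

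Call edge $t$ *positive* if $w_t=\lambda$, *negative* if $w_t=-\lambda$, and *free* otherwise. A free edge has $d_t=0$. A *segment* is a maximal run of times joined by free edges, possibly a single time.

*Step 1: if $|\sum_tw_t|\le\lambda$, at least $T/(16r)$ edges are free.* Put $\omega_\pm=1\pm\lambda(1-\phi)$. On a positive edge, (14) gives $z_t\le\omega_+\le z_{t+1}$. Hence

$$0\le d_t\le a_{t+1}-\phi a_t-c-(1-\phi)\log\omega_+,$$

and so $a_{t+1}-\phi a_t\ge c$. On a negative edge, $0<z_{t+1}\le\omega_-\le z_t$, and in the same way $a_{t+1}-\phi a_t\le c$. Moreover, a negative edge cannot be followed directly by a positive one, since their common time would have $z_t=1-\lambda-\phi\lambda\le0$.

Let $n_+$, $n_-$ and $f$ count the positive, negative and free edges. The hypothesis gives $|n_+-n_-|\le f+1$, so $n_\pm\ge T/2-1-f$.

If $c\ge0$, no falling edge is positive. For a mixed positive edge, the last nonpositive edge before it is then within distance $r$, and it must be free. So $n_+\le rf+T/4$.

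If $c\le0$, no rising edge is negative. Looking forward instead gives $n_-\le rf+T/4$.

In both cases $(r+1)f\ge T/4-1$, which proves the claim.

*Step 2: a bounded test vector.* Index a segment by $j=0,\dots,n-1$. We first note that $k_n\le m$. This is clear if $\phi\le1-1/\ell$. Otherwise $n<m$: the segment follows a trajectory $x_j$, and if $n\ge m$ then (14) would contradict (12) and (13).

On the segment, define

$$\theta=\frac{\sum_jz_jk_j\phi^j}{\sum_jz_j\phi^{2j}},\qquad q_j=k_j-\theta\phi^j.$$

Then $\sum_jz_jq_j\phi^j=0$. Doing this on every segment defines $q\in\mathbb R^T$. On each free edge,

$$q_{t+1}-\phi q_t=1,\qquad\text{and hence}\qquad q_t^2+q_{t+1}^2\ge1/2.\tag{15}$$

We claim that, for $\phi\ne\phi_0$,

$$|q_t|\le L^{O(1)}/|\phi-\phi_0|.\tag{16}$$

Let $w_{\rm in}\in\{-\lambda,0,\lambda\}$ and $w_{\rm out}$ be the multipliers just before and just after the segment. By (14),

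$$\beta:=\sum_jz_j\phi^j=k_n+w_{\rm in}-\phi^nw_{\rm out}>0.$$

Put $\alpha=\min\{1,|\omega_-|\}/(4\lambda)$. We show that $\phi^n<\alpha$ implies $\beta\ge\alpha$. If $w_{\rm in}\ge0$, then $\beta\ge1-\lambda\alpha\ge\alpha$. If $w_{\rm in}=-\lambda$, then $0<\omega_-\le1$ by Step 1, so $\lambda(1-\phi)<1$ and

$$\beta\ge(1-\phi)\beta\ge\omega_--2\phi^n\ge\omega_-/2\ge\alpha.$$

Now let $\alpha'=\alpha/(6\lambda m)$. The indices with $\phi^j<\alpha'$ contribute at most $3\lambda m\alpha'=\alpha/2$ to $\beta$, and there are none if $\phi^n\ge\alpha$. In either case they contribute at most $\beta/2$. Thus $\sum_jz_j\phi^{2j}\ge\alpha'\beta/2$, which gives $0\le\theta\le2m/\alpha'$. For both forms of the weight, $|\omega_-|\ge|\phi-\phi_0|$. This proves (16).

*Step 3: a differential identity.* Consider a $C^1$ path of parameters along which $h$ and $w$ are $C^1$ and each edge keeps its type. Dots denote derivatives along the path. On a segment,

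$$\dot h_j=\phi^j\dot h_0+k_j\dot c+e_j\dot\phi,\qquad e_j=\sum_{i<j}\phi^{j-1-i}h_i,\qquad|e_j|\le mB.$$

Differentiating (14) gives $-z_t\dot h_t=\dot w_{t-1}-\phi\dot w_t-\dot\phi w_t$. Multiply by $q_t$ and sum over $t$. The orthogonality in Step 2 and (15) give

$$\dot c\sum_tz_tq_t^2+\sum_t\dot w_t=\dot\phi\sum_tq_t(w_t-z_te_t)-\sum_{t\text{ not free}}\dot w_t\,(q_{t+1}-\phi q_t-1).\tag{17}$$

In the last sum, $\dot w_t=\pm\dot\phi\,d\lambda/d\phi$.

The real field with the exponential function is o-minimal (Wilkie 1996). Consequently, subsets of the line definable in it are finite unions of points and intervals, and definable functions of one variable are $C^1$ outside a finite set (van den Dries 1998). For fixed data, $h$, $w$ and the edge types are definable. So (17) holds at all but finitely many points of any definable path.

*Step 4: conclusion.* On a vertical line, (17) reads $\partial_c^2W=\sum_tz_tq_t^2$. Where $|\partial_cW|\le1$, Step 1 provides a free edge, so this sum is at least $e^{-B}/2$. This proves uniqueness of $c^*$ and (8). Continuity of $c^*$ follows from uniqueness and compactness.

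The graph of $c^*$ is definable, and $\sum_tw_t=0$ along it. On this graph, by (C2),

$$\sum_tg(h_t-a_t)\le F(\phi,0,0)\le rT.$$

So at most $T/(64r)$ times have $g(h_t-a_t)>64r^2$. All other times have $z_t\ge e^{-65r^2}\ge L^{-65}$. By Step 1, at least $T/(32r)$ free edges have this bound at both ends. Then (15) gives

$$\sum_tz_tq_t^2\ge TL^{-65}/(128r).$$

Apply (17) with $\dot\phi=1$ and $\sum_t\dot w_t=0$. By (16), its right side has modulus at most $TL^{O(1)}/|\phi-\phi_0|$. This proves (9). ∎

## F Counting the remaining terms

We prove Lemma 6. Say that a term *hits* $\{\phi\}\times C$ if one of its tests, at this fixed $\phi$, is a nonzero polynomial in $c$ with a root in $C$.

*Step 1: one term.* Fix $\phi$, an interval $C$ and a polynomial $P$ of degree $D$ from Lemma 3. Let $E$ be the set of $a\in\mathbb R^n$ for which $c\mapsto P(\phi,a-ck)$ is nonzero and has a root in $C$. On any line $a^0+sk$, the values of $s$ that give a point of $E$ have measure at most $D|C|$.

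The density $p$ of $a$ is a product of translates of $p_0(u)=(2\pi)^{-1/2}\exp(u/2-e^u/2)$. This function is unimodal with maximum below $1/2$, so $\int|p_0'|\le1$. On each line, bound $p$ by its total variation along that line. Integrating over the lines gives

$$\mathbb P(a\in E)\le D|C|\int|k\cdot\nabla p|\le D|C|\sum_jk_j\le Dn^2|C|.$$

Since $n\le m+1$, a term hits $\{\phi\}\times C$ with probability at most $L^{O(1)}|C|$.

*Step 2: all terms.* The terms of (6) fall into at most $2m+3$ classes, each made of disjoint windows. Hits within a class are independent. A sum $X$ of independent indicators satisfies the Chernoff bound $\mathbb P(X\ge x)\le2^{-x}$ for $x\ge6\,\mathbb EX$. So, except with probability $(2m+3)2^{-L^3}$, the number of terms that hit $\{\phi\}\times C$ is at most

$$TL^{O(1)}|C|+(2m+3)L^3.$$

Apply this to every dyadic subinterval $I$ of a base interval with $|I|>\tau$. Take $\phi=\phi_I$, the value of $\rho$ from step 2 of the algorithm, and every cell $C=[j\rho,(j+1)\rho]$ that meets $[-32L-5\rho,32L+5\rho]$. These choices are nonrandom and there are $2^{O(L^2)}$ of them. All the bounds therefore hold together with probability at least $1-1/T$.

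The rest of the proof is deterministic on this event. Let $I$ have depth $i$, so that $\rho=\Lambda2^{-i}$. Let $H_I$ be the number of terms that hit

$$\{\phi_I\}\times[c^*(\phi_I)-5\rho,\ c^*(\phi_I)+5\rho].$$

Eleven cells cover this interval, so

$$H_I\le TL^{O(1)}2^{-i}+n_0/2.\tag{18}$$

*Step 3: the other terms.* Fix a base interval $I_0$ and a depth $i$, and put $\Lambda'=\Lambda/|I_0|$. We show that a given term stays on the list of $I$ without being counted in $H_I$ for only $L^{O(1)}$ nodes $I$ of this depth.

Let $P$ be one of its nonzero tests, of degree $D$. Cut $I_0$ at the real roots of the irreducible factors of $P$ that depend only on $\phi$. For every other irreducible factor $Q$, cut at the zeros of its leading coefficient in $c$. Cut also at the abscissae of its common zeros with each nonzero polynomial among $\partial_cQ$ and $\partial_\phi Q\pm2\Lambda'\partial_cQ$. By Bézout's theorem there are $D^{O(1)}$ cuts. We set aside the nodes that contain one.

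Between consecutive cuts, $P(\phi,\cdot)$ is nonzero, and the zero set of $P$ is a union of at most $D$ graphs of $C^1$ functions $\gamma$. Each of them satisfies one of

$$|\gamma'|\le2\Lambda',\qquad\gamma'\ge2\Lambda',\qquad\gamma'\le-2\Lambda'$$

throughout. The points of the box of $I$ satisfy $|c-c^*(\phi_I)|\le3\rho$ and $|c-c^*(\phi)|\le4\rho$.

If a graph of the first kind meets the box, then $|\gamma(\phi_I)-c^*(\phi_I)|\le5\rho$. The term is then counted in $H_I$.

For a graph of the other two kinds, $\gamma-c^*$ is monotone with rate at least $\Lambda'$, because $c^*$ is $\Lambda'$-Lipschitz. So $|\gamma-c^*|\le4\rho$ only on an interval of length at most $8\rho/\Lambda'=8|I|$. Such a graph meets at most ten boxes.

Summing over the graphs and the tests proves the claim.

*Step 4: summation.* Let $E_I$ be the number of listed terms not counted in $H_I$. By Step 3, $\sum_IE_I\le TL^{O(1)}$ at each depth. A node that is split has $N_I>n_0$, so (18) gives

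$$N_I\le2(N_I-n_0/2)\le2E_I+TL^{O(1)}2^{-i}.$$

A tree has at most $2^i$ nodes at depth $i$, so each depth contributes $TL^{O(1)}$. There are $O(L^2)$ depths and $O(L^2)$ trees. ∎
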